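# Near-Tight Bounds on Data Reads for Class-Separate Hinge-Loss Training in Extreme Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PPDSparse trains the $K$ classifiers of an extreme classification problem separately, using primal and dual sparsity to avoid scanning the data matrix $X$ for each class. We study how many entries of $X$ such training must read. The objective is the hinge loss with a class-wise bias, a unit $\ell_2$ penalty and an $\ell_1$ penalty $\lambda\in[0,1]$, on samples of norm at most one. For classes with $p$ positives and additive error $\eta p$, the governing quantity is

$$Q=\frac{p}{\eta(\lambda+\eta)}.$$

For $K\ge Q$, $p\gtrsim\log K$ and $\lambda/p\le\eta\lesssim1/\sqrt{\log K}$, we construct data sets with signed features, $N=\Theta(Kp)$ samples and $nnz(X)=\Theta(NQ)$. On them, any trainer that carries at most $S\lesssim N$ bits between classes needs $\Omega\big(K\,nnz(X)/((1+S/p)\log N)\big)$ reads. The bound uses no complexity assumption. Conversely, on every data set, a greedy active-set method with exact inner solves reads only $\tilde O(Q)$ columns and $O(p/\eta)$ rows per class. The analysis of PPDSparse allows $O(p^3/(\lambda^2\eta^3))$ columns. In the stated range, our bounds for class-separate training match up to logarithms when rows and columns obey a common sparsity bound.

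## KEYWORDS

Extreme Classification, Query Lower Bound, Time-Space Trade-off, Active-Set Method.

## 1 INTRODUCTION

In Extreme Classification, a typical class has a handful of positive samples and a very large number of negative ones. Few of the negatives affect its classifier, and much of the cost of training lies in finding them. If every class scans the data to do so, the total cost is at least $K\cdot nnz(X)$.

*Primal-Dual Sparse Methods.* PD-Sparse [1] reduces this cost for a loss that couples the classes. PPDSparse, by Yen et al. [2], moves to a separable loss, so that each class is trained in little memory and without communication. Its key observation is that a class-wise bias bounds the primal and dual $\ell_1$ norms in terms of the number $p$ of positives. For dual error $\eta p$, its analysis gives $O(p/\eta)$ greedy searches, each reading $O(p^2/(\lambda^2\eta^2))$ columns.

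*Sampling Methods.* Grigoriadis and Khachiyan [3] solve matrix games by $\ell_1$ sampling. Clarkson, Hazan and Woodruff [4] use $\ell_2$ sampling for classification, and Hazan, Koren and Srebro [5] extend this to soft margins. These formulations differ from that of [2]. With its norm bounds and score accuracy $\eta$, the two kinds of sampling correspond to $\tilde O(p^2/(\lambda^2\eta^2))$ and $\tilde O(p/\eta^2)$ columns. Later methods [6, 7] depend more mildly on the accuracy, but read the whole matrix.

*Lower Bounds.* The closest lower bounds we know of are the entry-query bounds of [4]. They concern a single Euclidean problem with no $\ell_1$ penalty. A query bound for one problem cannot exceed $nnz(X)$, so it does not show whether classes sharing a matrix must each pay for it.

We therefore ask how many reads are needed by a trainer that keeps the classes separate, or that has little memory. Our contributions are the following.

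- We prove that $\Omega\big(K\,nnz(X)/((1+S/p)\log N)\big)$ reads are needed when $S$ bits are carried between classes, in the parameter range given in the abstract (Theorem 3.3). The bound holds even if all magnitudes $|X_{ij}|$ are free and only half of the classes must be solved. In particular, class-separate trainers save at most a logarithmic factor over $K$ full scans in the worst case.
- We show that all the greedy searches for one class can together be done with $\tilde O(Q)$ columns, for every $\lambda\in[0,1]$ and $\eta\in(0,1]$ (Theorem 4.3). For $\eta\le\lambda$ this is $\tilde O(p/(\lambda\eta))$. Up to logarithms, it improves the count of [2] by a factor $p^2/(\lambda\eta^2)$ and the $\ell_2$-sampling rate by $\lambda/\eta$.
- Suppose rows and columns have at most $\bar n$ nonzeros. In the range of the lower bound, class-separate training then needs $K\bar nQ$ reads up to logarithms, and this many suffice (Corollary 4.4).

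## 2 PROBLEM SETUP AND BACKGROUND

The matrix $X\in\mathbb R^{N\times D}$ has rows $x_i$ with $\|x_i\|_2\le1$. It has at most $\bar d$ nonzeros per row and $\bar n$ per column. A class is given by labels $y_i\in\{\pm1\}$, of which $p\ge1$ are positive. Its objective is equation (9) of [2]:

$$F(w,b)=\lambda\|w\|_1+\tfrac12\big(\|w\|_2^2+b^2\big)+\sum_{i=1}^N\big(1-y_i(\langle w,x_i\rangle+b)\big)_+ . \tag{1}$$

Throughout, $0\le\lambda\le1$ and $0<\eta\le1$. We call $(w,b)$ *accurate* if $F(w,b)\le F^*+\eta p$, where $F^*=\min F$. The notation $\tilde O$ hides powers of $\log(2N/\eta)$.

The error is measured on the scale of $p$ because

$$0\le F^*\le F(0,-1)=2p+\tfrac12\le\tfrac52p. \tag{2}$$

The final complexity in [2] is stated for error $N\hat\epsilon$. By (2), the constant classifier already attains that error once $\hat\epsilon\ge5p/(2N)$. The decrease with $K$ obtained there for fixed $\hat\epsilon$ is thus consistent with our lower bound.

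### 2.1 Reads & Memory

A *trainer with $S$ bits* writes one model for each class to a write-only stream, in any order it chooses. It has the following resources.

- The labels, all magnitudes $|X_{ij}|$ and a read-only random string are free. One *read* returns the sign of one entry.
- Its complete state at the start, and immediately after each output, is a string of $S$ bits. The initial state may be any function of the data and the random string.
- Between two outputs, its computation and scratch memory are unlimited.

This includes algorithms with $S$ bits of total working memory. It also includes *class-separate* trainers such as PPDSparse, whose $K$ jobs share no data-dependent state. Run in sequence, these need only a class counter. Sorting columns by magnitude, as in Section 5.3 of [2], is free in this model.

Our algorithm uses only ordinary row and column lists, and is charged for every entry that it reads from them.

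## 3 LOWER BOUND: SEPARABILITY WITH LIMITED MEMORY

A class can have about $p$ important negatives. If they resembled one another, sampling a few would be enough. We therefore give each hidden negative a private feature, so that an accurate model must deal with most of them individually. We then show that a few reads do not suffice for this, except with exponentially small probability.

In this section we assume

$$K\ge\max(Q,2),\qquad p\ge C\ln K,\qquad \frac\lambda p\le\eta\le\frac1{C\sqrt{\ln K}}. \tag{3}$$

We first fix a large absolute integer $L$, and then take $C$ large in terms of $L$. Since $Q\ge p/2$, this also makes $K$ large.

### 3.1 The Data

Set

$$\ell=\ln K,\quad a=100\eta,\quad h=\lambda+a,\quad q=\Big\lfloor\frac p{ah}\Big\rfloor,\quad \sigma=a\sqrt\ell,\quad \Delta=L\sigma,$$

$$m=\lfloor p/L\rfloor,\qquad n=2Km,\qquad \beta=2L\sqrt{\ell/q}.$$

By (3), $a\le\sigma\le100/C$. It follows that

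$$p/2\le qah\le p,\qquad p\le q\le K,\qquad q=\Theta(Q).$$

We also have $pa\ge100\lambda$ and $p\ge100$, so $qa^2\ge pa/(2h)\ge4$. Hence $\beta\le\Delta\le1/2$.

Fix vectors $\xi_1,\dots,\xi_K\in\{\pm1\}^q$ with $|\langle\xi_k,\xi_l\rangle|\le3\sqrt{q\ell}$ for all $k\ne l$. Random vectors have this property with positive probability, by Hoeffding's inequality. Put $\xi_0=0$.

Independently for each index $i\in[n]$, draw a *type* $t_i$. It equals $0$ with probability $1/2$, and equals each $k\in[K]$ with probability $1/(2K)$. Given $t_i$, draw $z_i\in\{\pm1\}^q$ with independent coordinates and mean $\beta\xi_{t_i}$.

There are $q$ shared features and $n$ private ones. The samples are as follows.

| Samples | Row (shared, private) | Copies | Positive for |
|---|---|---|---|
| class samples, $k\in[K]$ | $(2\xi_k/(qa),\ 0)$ | $p$ | class $k$ |
| guards, $j\in[q]$ | $(e_j,0)$ and $(-e_j,0)$ | $p$ each | no class |
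| hidden samples, $i\in[n]$ | $(z_i/(2\sqrt q),\ e_i/2)$ | $L$ | no class |

All rows have norm at most one. We have $Kp\le N\le5Kp$, $nnz(X)=\Theta(NQ)$ and $\log N=\Theta(\ell)$. The labels and magnitudes are the same in every draw, and only the signs $z_{ij}$ are unknown.

Call a draw *good* if each type $k\in[K]$ occurs between $m/2$ and $2m$ times, and

$$\langle\xi_k,\,z_i-\beta\xi_{t_i}\rangle\le4\sqrt{q\ell}\qquad\text{for all }i\in[n],\ k\in[K].$$

By the Chernoff and Hoeffding bounds, a draw fails to be good with probability at most $2Ke^{-m/8}+nK^{-7}\le0.1$.

### 3.2 Structure of Accurate Models

Write $w=(u,v)$ for the shared and private weights, and let $s_i=\langle u,z_i\rangle/(2\sqrt q)$. A model for class $k$ is *regular* if

$$\|u\|_\infty\le44\sigma,\qquad\langle\xi_k,u\rangle\ge qa/2,\qquad\#\{i:|v_i|\ge\sigma\}\le n/L. \tag{4}$$

It *handles* index $i$ if $|v_i|\ge\sigma$ or $s_i\le\Delta/5$. It is *successful* if it is regular and handles at least $m/4$ indices of type $k$.

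**Lemma 3.1.** *On a good draw, every accurate model is successful.*

*Proof.* Let $r(x)=\lambda|x|+x^2/2$ and $\theta=-1-b$. A negative sample $x$ then has loss $(\langle w,x\rangle-\theta)_+$.

We first bound $F^*$. Take $u=a\xi_k$ and $\theta=3\sigma$. Set $v_i=-2\Delta$ for indices of type $k$, and $v_i=0$ otherwise. The scores $\langle w,x\rangle$ of the negatives are at most

- $a\le\sigma$ for guards;
- $6\sqrt{\ell/q}\le3\sigma$ for samples of other classes;
- $(4+3\beta)\sigma/2\le3\sigma$ for hidden samples of other types;
- $(\Delta+2\sigma)-\Delta=2\sigma$ for hidden samples of type $k$.

So no negative has a loss. The positives lose $3p\sigma$ in total, the private weights cost at most $2m\,r(2\Delta)\le6p\sigma$, and $b^2/2\le\frac12+p\sigma$. As $\eta\le\sigma$, every accurate model satisfies

$$F\le q\,r(a)+\tfrac12+11p\sigma. \tag{5}$$

Now take any accurate model. Put $\psi=2-2\langle\xi_k,u\rangle/(qa)$ and $B=qah/2\in[p/4,p/2]$. Since $r$ is even and convex with $r'(a)=h$,

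$$\sum_jr(u_j)=\sum_jr(\xi_{kj}u_j)\ge q\,r(a)-B\psi.$$

The positives lose $p(\theta+\psi)_+\ge B(\theta+\psi)+\frac p2(\theta+\psi)_+$. The guards lose at least $p(\|u\|_\infty-\theta)_+$, and $b^2/2\ge\frac12+\theta$. Substituting these bounds in (5) gives

$$\Big[(B+1)\theta+p(\|u\|_\infty-\theta)_+\Big]+\frac p2(\theta+\psi)_++\sum_ir(v_i)+L\sum_i\Big(s_i+\frac{v_i}2-\theta\Big)_+\le11p\sigma .$$

Because $p/4\le B+1\le3p/4$, the bracket is at least $\frac p4\max(|\theta|,\|u\|_\infty)$. All four terms are therefore nonnegative, and each is at most $11p\sigma$.

The first term gives $|\theta|,\|u\|_\infty\le44\sigma$. The second then gives $\psi\le66\sigma\le1$, so $\langle\xi_k,u\rangle\ge qa/2$.

In the third term, each index with $|v_i|\ge\sigma$ contributes at least $r(a)\ge ah/2\ge p/(4q)$. There are thus at most $44\sigma q\le K\le n/L$ such indices, and the model is regular.

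By the fourth term, at most $220m/L\le m/4$ indices have $s_i+v_i/2-\theta>\Delta/10$. Every other index has either $|v_i|\ge\sigma$ or $s_i\le\Delta/10+45\sigma\le\Delta/5$, and so is handled. At least $m/2$ indices have type $k$, which completes the proof. □

### 3.3 Few Reads Solve Few Classes

Let

$$q_0=\Big\lfloor\frac1{L\beta^2}\Big\rfloor=\Big\lfloor\frac q{4L^3\ell}\Big\rfloor\ge1,\qquad T_0=\Big\lfloor\frac{nq_0}L\Big\rfloor=\Theta\Big(\frac{nnz(X)}{\log N}\Big).$$

**Lemma 3.2.** *Suppose a deterministic procedure reads at most $T_0$ signs and proposes at most one model per class. For each $g\in[K]$, the probability that at least $g$ proposals are successful is at most $e^{-gm/20}$.*

*Proof.* In this proof, the constants in $O(\cdot)$ do not depend on $L$. Fix a set $G$ of $g$ classes. We bound the probability that all proposals for $G$ are successful. Replace any missing or irregular proposal by the regular model $(a\xi_k,0)$, which can only increase this probability. We may assume that no sign is read twice.

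Call an index *heavy* if more than $q_0$ of its signs are read, and *light* otherwise. At most $n/L$ indices are heavy. Let $J_i$ be the first $q_0$ positions read in $z_i$, or all positions read if there are fewer. Call a pair $(i,k)$ *conspicuous* if

$$\beta\sum_{j\in J_i}\xi_{kj}z_{ij}>1.$$

*Step 1: few indices are conspicuous for their own type.* Given $t_i=k\ge1$, the products $\xi_{kj}z_{ij}$ are i.i.d. with mean $\beta$. We may therefore generate them, in the order in which they are read, from a sequence drawn in advance for index $i$.

Since $\beta^2q_0\le1/L\le1/2$, Kolmogorov's inequality shows that one of the first $q_0$ partial sums exceeds $1/\beta$ with probability at most $4\beta^2q_0\le4/L$. Let $W$ count the indices with $t_i\in G$ and $(i,t_i)$ conspicuous. Then $W$ is dominated by a sum of independent indicators whose total mean is at most $4gm/L$. A Chernoff bound gives

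$$\Pr[W\ge gm/8]\le e^{-gm/10}. \tag{6}$$

*Step 2: the signs already read affect few scores.* Let $Z\in\mathbb R^{n\times q}$ have entries $z_{ij}-\beta\xi_{t_ij}$ at the positions read, and zeros elsewhere. Condition on the types and fix unit vectors $x,y$.

Each read adds to $x^TZy$ a martingale difference lying in an interval of length $2|x_iy_j|$. The positions are distinct, so their values $(x_iy_j)^2$ sum to at most one. Hoeffding's lemma then gives $\Pr[x^TZy>4\sqrt n]\le e^{-8n}$. The two unit spheres have $1/4$-nets of sizes $9^n$ and $9^q\le9^n$, and $\|Z\|$ is at most twice the maximum over these nets. Hence

$$\Pr\big[\|Z\|>8\sqrt n\big]\le e^{-n}. \tag{7}$$

Let $(u,v)$ be the proposal for $k\in G$, and let $s_i'=\sum_{j\in J_i}u_jz_{ij}/(2\sqrt q)$. *Flag* the pair $(i,k)$ if $i$ is heavy, or $|v_i|\ge\sigma$, or $|s_i'|>\Delta/10$.

For light $i$, the value $s_i'$ differs from $(Zu)_i/(2\sqrt q)$ by at most

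$$\frac{\beta q_0\|u\|_\infty}{2\sqrt q}\le22\sigma\le\frac\Delta{20}, \tag{8}$$

where we used $\beta q_0\le\sqrt{q_0}\le\sqrt q$. If $\|Z\|\le8\sqrt n$, then $\|Zu\|_2^2/(4q)=O(n\sigma^2)$. Only $O(n/L^2)$ light indices can then have $|s'_i|>\Delta/10$. Outside the event in (7), there are therefore $O(gn/L)$ flagged pairs.

*Step 3: few other indices are handled.* We reveal the pairs $(t_i,z_i)$ one at a time. A heavy index is revealed just before its $(q_0+1)$-st read is answered. The light indices are revealed after the procedure stops.

Any history is an intersection of conditions on individual indices. Given the history, an unrevealed index thus has its prior law conditioned on its own observed signs. Comparing type $k$ with type $0$, we find that just before $i$ is revealed, each inconspicuous pair $(i,k)$ satisfies

$$\Pr[t_i=k\mid\text{history}]\le\frac1K\prod_{j\in J_i}(1+\beta\xi_{kj}z_{ij})\le\frac eK. \tag{9}$$

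Suppose that $(i,k)$ is unflagged, and condition also on $t_i=k$. The unread signs are independent. By (4) and (8), the unread part $s_i-s_i'$ of the score has mean at least

$$\frac{\beta}{2\sqrt q}\cdot\frac{qa}2-\frac\Delta{20}=\frac\Delta2-\frac\Delta{20},$$

and its variance is at most $\|u\|_\infty^2/4=O(\sigma^2)$. Handling $i$ requires $s_i-s'_i\le3\Delta/10$. By Chebyshev's inequality, this has probability $O(1/L^2)$.

Let $Y_i$ indicate the event that $t_i\in G$, that $(i,t_i)$ is inconspicuous, and that $i$ is either heavy or handled by the proposal for $t_i$. The value of $Y_i$ is known once $i$ is revealed. Let $\pi_i$ be its conditional mean just before that moment. By (9) and Step 2, outside the event in (7),

$$\sum_i\pi_i\le\frac eK\Big(O(gn/L)+gn\cdot O(1/L^2)\Big)=O(gm/L).$$

Conditioning successively in the order of revelation gives $\mathbb E\exp\big(\sum_iY_i-(e-1)\sum_i\pi_i\big)\le1$. For large $L$, Markov's inequality yields

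$$\Pr\Big[\sum_iY_i\ge gm/8\Big]\le e^{-gm/10}+e^{-n}. \tag{10}$$

If all proposals for $G$ are successful, then $W+\sum_iY_i\ge gm/4$. By (6), (10) and $n\ge gm$, this has probability at most $3e^{-gm/10}$. There are at most $e^{g\ell}$ choices of $G$, and $m\ge C\ell/(2L)$. A union bound proves the lemma. □

### 3.4 The Trade-off

We now apply the block argument of Borodin and Cook [8]. Direct product bounds like Lemma 3.2 have been used in this way for other problems [9].

**Theorem 3.3.** *There are absolute constants $C,c>0$ with the following property. Assume (3) and $S\le cKp$. Suppose that on each data set of Section 3.1, a trainer with $S$ bits outputs accurate models for at least $K/2$ classes with probability at least $2/3$. Then on one of these data sets, its expected number of reads is at least*

$$c\,\frac{K\cdot nnz(X)}{(1+S/p)\log N}.$$

*Proof.* Let $g=\lceil20(S+3)/m\rceil=O(1+S/p)$. For small $c$ we have $g\le K/4$.

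Fix the random string. Each of the $2^S$ states defines a procedure: run the trainer from that state until it requests read number $T_0+1$, and keep the first output for each class. By Lemma 3.2, the probability that any of these procedures produces $g$ successful models is at most $2^Se^{-gm/20}<0.1$.

So with probability at least $2/3-0.2$ over the draw and the random string, three things hold together. The draw is good, none of the procedures produces $g$ successful models, and the trainer outputs at least $K/2$ accurate models.

Cut such a run into blocks. A block continues until it has made more than $T_0$ reads, and then ends at the next output. Each block begins in an $S$-bit state. By Lemma 3.1, it contains at most $g-1$ accurate outputs before its read number $T_0+1$, and so at most $g$ in all.

A run with $T$ reads has at most $T/T_0+1$ blocks. Therefore

$$T\ge T_0\Big(\frac K{2g}-1\Big)\ge\frac{T_0K}{4g}.$$

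Averaging over the draw proves the theorem. □

Note that a class counter fits in $p$ bits, so a class-separate trainer needs $\Omega(K\,nnz(X)/\log N)$ reads. For a general algorithm with time $T$ and memory $S\le cKp$, the theorem gives $T(S+p)=\Omega(N^2Q/\log N)$. It also applies if only the sum of the $K$ objectives is required to be within $K\eta p/2$ of optimal, since at least half of the models are then accurate.

## 4 ALGORITHM

The hard data sets have $\Theta(Q)$ long columns. We now show that $\tilde O(Q)$ columns suffice for each class on any data set, however many columns it has. We modify the greedy method of [2] in two main ways. Samples are never dropped from the active set, and we sparsify differences between iterates rather than the iterates themselves.

### 4.1 A Growing Active Set

Let $A$ be a set of samples containing all the positives. Let $F_A$ be (1) with the losses restricted to $A$. Denote its minimizer by $\bar w_A=(w_A,b_A)$ and its minimum by $f_A$. Since $f_A\le F^*$, (2) gives

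$$\lambda\|w_A\|_1\le\tfrac52p,\qquad\|\bar w_A\|_2^2\le5p. \tag{11}$$

The *violation* of a sample $i\notin A$ is $\mu_i=1+\langle w_A,x_i\rangle+b_A$.

**Lemma 4.1.** *Let $0<\delta\le1$.*

*(a) If $A\subseteq A'$, then $\|\bar w_{A'}-\bar w_A\|_2^2\le2(f_{A'}-f_A)$.*

*(b) If $i\notin A$ and $\mu_i\ge\delta$, then $f_{A\cup\{i\}}\ge f_A+\delta^2/4$.*

*(c) If $\mu_i\le3\delta$ for all $i\notin A$, then $F(w_A,b_A-3\delta)\le f_A+15p\delta$.*

*Proof.* By strong convexity, $F_A(\bar w)\ge f_A+d^2/2$, where $d=\|\bar w-\bar w_A\|_2$. Together with $F_{A'}\ge F_A$, this gives (a).

For (b), sample $i$ has loss at least $(\delta-\sqrt2d)_+$ at $\bar w$. The function $d^2/2+(\delta-\sqrt2d)_+$ is minimized at $d=\delta/\sqrt2$, where it equals $\delta^2/4$.

For (c), lowering the bias by $3\delta$ removes all loss outside $A$ and raises the loss of no negative. The positives lose at most $3p\delta$ more. By (11), $b^2/2$ grows by at most $3\delta\sqrt{5p}+9\delta^2/2\le12p\delta$. □

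Part (a) is the reason for keeping all samples. It bounds the total squared movement over any family of disjoint time intervals by twice the increase of $f_A$.

### 4.2 Search via Sparsified Increments

The procedure $\mathrm{Est}(u,\rho)$ estimates $Xu$ by capped $\ell_2$ sampling, also known as threshold sampling [10]. It keeps each $j$ with $u_j\ne0$ independently, with probability $\gamma_j=\min(1,4u_j^2/\rho^2)$, and forms $\sum_{j\text{ kept}}(u_j/\gamma_j)X_{:,j}$. It returns the entrywise median of an odd number $R$ of independent repetitions.

**Lemma 4.2.** *With probability at least $1-Ne^{-R/8}$, we have $\|\mathrm{Est}(u,\rho)-Xu\|_\infty\le\rho$. The expected number of columns read is at most*

$$R\min\big(2\|u\|_1/\rho,\ 4\|u\|_2^2/\rho^2\big).$$

*Proof.* One repetition is unbiased. In row $i$ its variance is $\sum_jx_{ij}^2u_j^2(1/\gamma_j-1)\le\rho^2/4$, so it errs by more than $\rho$ with probability at most $1/4$. Hoeffding's inequality and a union bound over the rows give the first claim. The second follows from $\min(1,x^2)\le\min(|x|,x^2)$. □

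We combine these estimates over dyadic time intervals. This is a standard device, and Carmon et al. [6] use a related multiscale scheme to maintain matrix-vector products. Their cost is quadratic in the length of the path of iterates. Here Lemma 4.1(a) lets us charge the cost to the objective instead.

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared.

**Algorithm 1: Greedy Active Set with Sparsified Increments**

Let $A$ be the set of positives. Run one phase for each $\delta=1,\frac12,\frac14,\dots$, ending with the first $\delta\le\eta/15$. In a phase, put $H=1+\lceil\log_2(1+120p/\delta)\rceil$ and repeat the following for $t=0,1,2,\dots$

1. Compute $(w_t,b_t)=\bar w_A$.
2. If $t=0$, set $\hat s_0=\mathrm{Est}(w_0,\delta/H)$. Otherwise set $\hat s_t=\hat s_{t^-}+\mathrm{Est}(w_t-w_{t^-},\delta/H)$.
3. If some $i\notin A$ has $1+\hat s_{t,i}+b_t>2\delta$, add one such $i$ to $A$ and store its row. Otherwise end the phase.

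After the last phase, output $(w_A,b_A-3\delta)$.

### 4.3 Complexity Analysis

**Theorem 4.3.** *Let $\lambda\in[0,1]$, $\eta\in(0,1]$ and $\|x_i\|_2\le1$ for all $i$. For a suitable $R=O(\log(2N/\eta))$, with probability at least $0.9$, Algorithm 1 outputs an accurate model after reading $O(p/\eta)$ rows and $\tilde O(Q)$ columns, counted with repetition. This amounts to $\tilde O(\bar nQ+\bar dp/\eta)$ reads.*

*Proof.* We analyze the run as long as no call to Est has failed.

We claim that each phase starts with $F^*-f_A\le30p\delta$. For the first phase this follows from (2). Suppose it holds for some phase. While $t\le120p/\delta$, the vector $\hat s_t$ is a sum of at most $H$ estimates, so $\|\hat s_t-Xw_t\|_\infty\le\delta$. Each added sample then has violation at least $\delta$. By Lemma 4.1(b), the phase adds at most $120p/\delta$ samples.

When the phase ends, all remaining violations are at most $3\delta$. Lemma 4.1(c) gives

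$$F^*\le F(w_A,b_A-3\delta)\le f_A+15p\delta.$$

This proves the claim for the next phase. In the last phase it proves accuracy, because $f_A\le F^*$. The last $\delta$ exceeds $\eta/30$, so there are $O(p/\eta)$ rows and calls in total. By Lemma 4.2, we can choose $R$ so that some call fails with probability at most $0.05$.

It remains to count columns. By (11) and Lemma 4.2, the first call of a phase reads in expectation at most

$$R\min\Big(\frac{5pH}{\lambda\delta},\frac{20pH^2}{\delta^2}\Big)=\tilde O\Big(\frac p{\delta(\lambda+\delta)}\Big)$$

columns. For the later calls, the intervals $(t^-,t]$ have at most $H$ different lengths, and intervals of equal length are disjoint. Lemma 4.1(a) therefore gives

$$\sum_{t\ge1}\|w_t-w_{t^-}\|_2^2\le H\cdot60p\delta .$$

Each call uses fresh randomness. By Lemma 4.2, the conditional expected costs of these calls sum to at most $240RH^3p/\delta$ columns. Since $\lambda+\delta\le2$, this is also $\tilde O\big(p/(\delta(\lambda+\delta))\big)$.

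Summing over the phases, the expected number of columns read up to the first failure is $\tilde O(Q)$. By Markov's inequality, the number exceeds twenty times this bound with probability at most $0.05$. □

Note that the guarantee is on the primal objective, whereas Theorem 4.2 of [2] bounds the dual error. At $\lambda=0$ the rate has the same form as the minimum enclosing ball rate of [4]. The improvement over $\ell_2$ sampling occurs for $\lambda\gg\eta$.

**Corollary 4.4.** *Let $K_0$ satisfy (3) in place of $K$, let $\bar n=5K_0p$, and let $K$ be any multiple of $K_0$. Consider data sets with $K$ classes of $p$ positives each, $N\le5Kp$ samples, and at most $\bar n$ nonzeros in each row and column. Among class-separate trainers that solve at least half of the classes accurately with probability at least $2/3$, the optimal worst-case expected number of reads is*

$$\frac{K\,\bar n\,p}{\eta(\lambda+\eta)}$$

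*up to factors polylogarithmic in $K$.*

*Proof.* For the upper bound, run Algorithm 1 on each class, and stop it if it exceeds the budget of Theorem 4.3. By Markov's inequality, at least half of the models are accurate with probability at least $0.8$. The row reads are absorbed because $p/\eta\le2Q$. Also $\log(2N/\eta)=O(\log K)$.

For the lower bound, place $K/K_0$ independent draws from Section 3.1, each with $K_0$ classes, on disjoint features. Lemma 3.1 still holds for the weights on a class's own copy. Indeed, the other copies have zero loss under the comparison model and add only nonnegative terms to $F$ otherwise.

Fix the other copies and the random string, and apply Lemma 3.2 with $g=1$. A job is accurate within $T_0$ reads with probability at most $0.1+e^{-m/20}\le1/6$. The expected fraction of accurate jobs is at least $1/3$. So in expectation at least $K/6$ jobs make more than $T_0=\Omega(\bar nQ/\log K_0)$ reads. □

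## 5 PRACTICAL ISSUES

### 5.1 Cost of the Inner Solves

Like the convergence analysis of [2], ours assumes that the active subproblem is solved exactly. Algorithm 1 solves $O(p/\eta)$ convex quadratic programs, each on $O(p/\eta)$ stored rows. Their sizes are bounded in terms of $p$, $\eta$ and $\bar d$ alone. Theorem 4.3 bounds reads of $X$, and we do not claim that the arithmetic in these solves is optimal. We have not tested the method experimentally or optimized the constants.

### 5.2 What the Lower Bound Leaves Open

Theorem 3.3 uses signed features and the hinge loss. It does not cover nonnegative data, or the squared hinge loss used in the experiments of [2]. Our bounds are not shown to match when $p$ is below order $\log K$, or when the additive error $\eta p$ is below $\lambda$.

The theorem also leaves room for large shared indexes, and it says how large they must be. On the data of Section 3.1, a trainer that saves a factor $M\le K$ over $K$ full scans, with $M$ above a constant multiple of $\log N$, must carry $\Omega(pM/\log N)$ bits between classes.

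## REFERENCES

[1] I. E. H. Yen, X. Huang, K. Zhong, P. Ravikumar, and I. S. Dhillon. 2016. PD-Sparse: A primal and dual sparse approach to extreme multiclass and multilabel classification. In *ICML*.

[2] I. E. H. Yen, X. Huang, W. Dai, P. Ravikumar, I. Dhillon, and E. Xing. 2017. PPDSparse: A parallel primal-dual sparse method for extreme classification. In *KDD*.

[3] M. D. Grigoriadis and L. G. Khachiyan. 1995. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters* 18.

[4] K. L. Clarkson, E. Hazan, and D. P. Woodruff. 2012. Sublinear optimization for machine learning. *Journal of the ACM* 59. arXiv:1010.4408.

[5] E. Hazan, T. Koren, and N. Srebro. 2011. Beating SGD: Learning SVMs in sublinear time. In *NIPS*.

[6] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. 2024. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In *SODA*. arXiv:2311.10886.

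[7] I. Karmarkar, L. O'Carroll, and A. Sidford. 2026. Fast, parallel, query-efficient binary classification. arXiv:2607.04062.

[8] A. Borodin and S. Cook. 1982. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing* 11.

[9] H. Klauck, R. Špalek, and R. de Wolf. 2007. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM Journal on Computing* 36.

[10] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. 2024. Sampling methods for inner product sketching. *Proceedings of the VLDB Endowment* 17.
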